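\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,enumerate}
\numberwithin{equation}{section}
\newtheorem{theorem}{Theorem}
\newtheorem{proposition}{Proposition}
\newtheorem{lemma}{Lemma}
\theoremstyle{definition}
\newtheorem{definition}{Definition}
\newtheorem{example}{Example}
\newcommand{\R}{\mathbb{R}}
\newcommand{\Ex}{\mathbb{E}}
\newcommand{\cS}{\mathcal{S}}
\newcommand{\cA}{\mathcal{A}}
\newcommand{\cZ}{\mathcal{Z}}
\newcommand{\cP}{\mathcal{P}}
\newcommand{\CP}{\mathcal{CP}}
\newcommand{\CUT}{\mathrm{CUT}}
\newcommand{\SDD}{\mathrm{SDD}}
\newcommand{\sP}{\mathsf{P}}
\newcommand{\eps}{\varepsilon}
\DeclareMathOperator{\tr}{tr}
\DeclareMathOperator{\off}{off}
\DeclareMathOperator{\Diag}{Diag}
\DeclareMathOperator{\val}{val}

\title{Uniform semidefinite inner approximations of the completely positive cone that approach the Parisi value}
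\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We ask whether an inner approximation of the completely positive cone that is fixed in advance and has polynomial size can be nearly exact on random problems of growing dimension. We show that it can for the Sherrington--Kirkpatrick problem without external field, that is, maximizing a Gaussian quadratic form over $\{\pm1\}^n$. For every $\eps>0$ we construct a subcone of the completely positive cone of order $2n$, described by $O_\eps(1)$ linear matrix inequalities of order at most $2n$ and $O_\eps(n^2)$ linear constraints, that yields a $1-\eps$ fraction of the optimum with probability tending to one. In particular, for large $n$ the cut polytope contains a spectrahedral shadow of polynomial size with a $1-\eps$ fraction of its mean width. In contrast, fixed second-order cone inner approximations of size $\exp(o(n^{1/3}))$ yield a vanishing fraction in expectation. The construction rests on a new dimension-free semidefinite condition that guarantees complete positivity, or membership in the cut polytope, for matrices built from blocks with bounded norm and small off-diagonal entries. Its tuning uses Lopatto's theorem on full replica symmetry breaking.
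\end{abstract}

\section{Introduction}

A completely positive program is a linear optimization problem over an affine slice of the cone
\[
\CP^n:=\{B^TB:\ B\ge0\}\subseteq\cS^n
\]
(see Section~\ref{sec:notation} for notation). Such programs encode all mixed binary quadratic programs \cite{Burer}, so in practice the cone has to be replaced by a tractable one. The usual outer approximation is the cone of doubly nonnegative matrices. Inner approximations, whose points are all feasible for the original problem, have been built from linear programming \cite{BunDur,Yil}, from moment matrices \cite{Lasserre}, and from second-order cones, in the graph-based cones $\SDD^G_+(U)$ of Gouveia, Pong and Saee \cite{GPS}.

Following \cite{GPS}, we call an inner approximation \emph{uniform} if it does not depend on the instance. The uniform hierarchies just cited converge for fixed $n$ as their size grows, but this does not say what can be achieved at polynomial size. In the random tests of \cite{GPS}, the uniform scheme was the least accurate, and the error of the inner approximations could not be separated from that of the doubly nonnegative bound. Two questions arise. Can a uniform inner approximation of polynomial size be nearly exact on random instances of growing dimension? If so, are second-order cones enough?

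We answer both for the Sherrington--Kirkpatrick (SK) problem. Let $W\in\cS^n$ have independent centered Gaussian entries on and above the diagonal, with variance $1/n$ off the diagonal and $2/n$ on it. The problem is
\begin{equation}\label{SK}
\max_{\sigma\in\{\pm1\}^n}\sigma^TW\sigma=\max_{X\in\CUT^n}\tr(WX),\qquad
\CUT^n:=\mathrm{conv}\{\sigma\sigma^T:\ \sigma\in\{\pm1\}^n\}.
\end{equation}
It is the completely positive program
\begin{equation}\label{CPSK}
\begin{array}{rl}
\max & \tr\big(W(Y_{11}-Y_{12}-Y_{21}+Y_{22})\big)\\
{\rm s.t.} & Y_{11}+Y_{12}+Y_{21}+Y_{22}=E,\quad \mathrm{diag}(Y_{12})=0,\quad Y\in\CP^{2n},
\end{array}
\end{equation}
where the $Y_{kl}$ are the $n\times n$ blocks of $Y$. Indeed, the constraints force every nonnegative factor of $Y$ to be a multiple of some $({\bf 1}+\sigma,{\bf 1}-\sigma)$, so $Y_{11}-Y_{12}-Y_{21}+Y_{22}\in\CUT^n$. Conversely, every $X\in\CUT^n$ arises from the feasible matrix
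\begin{equation}\label{lift}
Y(X):=\frac14\begin{bmatrix}E+X&E-X\\E-X&E+X\end{bmatrix}.
\end{equation}
The optimal value divided by $n$ converges, in probability and in $L^1$, to a constant $\sP$ given by Parisi's formula \cite{Talagrand}. Numerically, $\sP\approx1.5263$ (see \cite{Montanari}).

Outer approximations do poorly here. The doubly nonnegative bound is $(2+o(1))n$, by \cite{MonSen} and \eqref{lift}, and so are the sum-of-squares bounds of any fixed degree \cite{GJJPR}. On the inner side, hyperplane rounding \cite{Nesterov} leads to the constant $4/\pi\approx1.273$, and we know of no better constant for a tractable uniform inner approximation. The value $\sP$ is approached by message passing \cite{Montanari,EMS} and by Hessian ascent \cite{Subag,JSS}, under a hypothesis on the Parisi measure that was recently proved by Lopatto \cite{Lopatto}. Ivkov and Schramm \cite{IvkSch} simulate message passing by semidefinite programs whose \emph{constraints} depend on $W$. None of these methods supplies a fixed convex set; see \cite{Survey} for a recent account.

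In this paper we construct such a set. For every $\eps>0$, we give a semidefinite representable subset of $\CUT^n$ of polynomial size, and with it a subcone of $\CP^{2n}$, over which the objective reaches $1-\eps$ times the optimum of \eqref{SK} with probability tending to one (Theorem~\ref{thm:main}). The matrix $W$ enters only through the linear objective. Thus, on \eqref{CPSK}, almost all of the gap between the inner and the doubly nonnegative bounds is due to the latter. We also show that uniform second-order cone inner approximations of size $\exp(o(n^{1/3}))$ have expected value $o(n)$ (Theorem~\ref{thm:socp}).

The main difficulty is that \emph{every} point of the set must lie in the cone, including points unrelated to any random matrix. This is the content of Theorem~\ref{thm:incl}, a deterministic statement that holds in every dimension.

Several ingredients come from earlier work. Scalar martingales and the functional \eqref{val} below are taken from incremental message passing \cite{Montanari,EMS}. Gaussian steps with an adaptively chosen covariance appear in \cite{Subag,JSS}, and Brownian rounding of semidefinite programs in \cite{Sticky}. The recursion \eqref{loop} resembles the memory-free iterations for nearly deterministic matrices in \cite{DLS}. The proof of Theorem~\ref{thm:socp} adapts the hypercontractive method used in \cite{Fawzi,SongPar} for approximations of the positive semidefinite cone.

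Section~\ref{sec:sets} defines our sets, and Section~\ref{sec:inner} proves that they give inner approximations. Section~\ref{sec:random} evaluates them on random instances and treats second-order cones.

\subsection{Notation}\label{sec:notation}

We write $\cS^n$ for the symmetric $n\times n$ matrices, $E$ for the matrix of all ones, and $[n]=\{1,\dots,n\}$. A correlation matrix is a positive semidefinite matrix with unit diagonal. For a matrix $A$, we let $\|A\|$, $\|A\|_F$ and $\|A\|_*$ be its operator, Frobenius and nuclear norms, and we put $|A|_4^4:=\sum_{i,j}a_{ij}^4$. We often use that $|A|_4^4\le\|A\|^2\|A\|_F^2$. The matrix $\off(A)$ is $A$ with its diagonal set to zero, so $\|\off(A)\|\le2\|A\|$. The principal submatrix on $J\subseteq[n]$ is $A_J$. Expectation is denoted by $\Ex$.

\section{Admissible pairs and the sets they generate}\label{sec:sets}

All our sets are built from the following spectrahedron.

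\begin{definition}
For $\kappa\ge1$ and $\theta>0$, let $\cA^n(\kappa,\theta)$ be the set of pairs $(M,H)\in\cS^n\times\cS^n$ such that
\[
\begin{bmatrix}H&M\\M&I\end{bmatrix}\succeq0,\qquad H\preceq\kappa I,\qquad m_{ii}=0,\quad h_{ii}=1,\qquad |m_{ij}|,\,|h_{ij}|\le\theta\ \ (i\ne j).
\]
\end{definition}

The first constraint says that $M^2\preceq H$. Hence $M$ and $H-I$ have norm at most $\kappa$, zero diagonal, and entries bounded by $\theta$. The constraints are inherited by principal submatrices: $(M_J,H_J)\in\cA^{|J|}(\kappa,\theta)$.

We combine such pairs with weights that come from a one-dimensional martingale.

\begin{definition}
A \emph{control} is a bounded nonnegative process $v=(v_t)_{t\in[0,1]}$ that is progressively measurable for the filtration of a standard Brownian motion $B$. Put
\[
\zeta:=\int_0^1v_t\,dB_t,\qquad a(t):=\Ex v_t,\qquad b(t):=\sqrt{\mathrm{Var}\,v_t}.
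\]
For an integer $T\ge1$ and $k\in[T]$, let $\alpha_k$ and $\gamma_k$ be the integrals of $a^2$ and of $ab$ over $[\frac{k-1}T,\frac kT]$. Define
\begin{equation}\label{Zdef}
\cZ^n(v,T,\kappa,\theta):=\Big\{\sum_{k=1}^T\big(\alpha_k(H_k-I)+2\gamma_kM_k\big):\ (M_k,H_k)\in\cA^n(\kappa,\theta)\Big\}.
\end{equation}
\end{definition}

This is a compact convex set of matrices with zero diagonal, and it contains $0$. It is described by $2T$ linear matrix inequalities of order at most $2n$ and $O(Tn^2)$ linear constraints. The control enters only through $2T$ numbers that do not depend on $n$. Its performance on Gaussian objectives will be measured by
\begin{equation}\label{val}
\val_T(v):=2\sum_{k=1}^T\sqrt{\alpha_k^2+\gamma_k^2},\qquad
\val(v):=2\int_0^1\Ex v_t\,\sqrt{\Ex v_t^2}\,dt .
\end{equation}
The step averages of $(a^2,ab)$ converge in $L^1$, so $\val_T(v)\to\val(v)$ as $T\to\infty$.

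\begin{example}\label{ex:sign}
Fix $q<1$ and let $\zeta=\Ex[\mathrm{sign}(B_1)\mid B_q]\in[-1,1]$. Its control is
\[
v_t=\sqrt{\tfrac{2}{\pi(1-t)}}\exp\Big(-\tfrac{B_t^2}{2(1-t)}\Big)\quad(t\le q),\qquad v_t=0\quad(t>q).
\]
For $t\le q$ we have $\Ex v_t=\sqrt{2/\pi}$ and $\Ex v_t^2=\frac2\pi(1-t^2)^{-1/2}$. As $q\to1$,
\[
\val_1(v)\to\frac4\pi\sqrt{1+(\sqrt2-\mathrm{arcsinh}\,1)^2}\approx1.4427,\qquad
\val(v)\to\frac4\pi\int_0^1\frac{dt}{(1-t^2)^{1/4}}\approx1.5255 .
\]
For $T=1$ the weight of $H-I$ tends to the familiar factor $2/\pi$ of hyperplane rounding. The improvement over $4/\pi$ comes from the term in $M$.
\end{example}

\begin{example}\label{ex:plus}
Let $\zeta=\max(B_1,0)-(2\pi)^{-1/2}$. Its control is $v_t=\Pr(B_1>0\mid B_t)$, with $\Ex v_t=\frac12$ and $\Ex v_t^2=\frac14+\frac1{2\pi}\arcsin t$.
\end{example}

Errors that are small in operator norm will be absorbed by the next lemma, which uses a classical device of Krivine \cite{Krivine}.

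\begin{lemma}\label{lem:ball}
If $A\in\cS^n$ has zero diagonal and $\|A\|\le\frac12$, then $I+A\in\CUT^n$ and $E+I+A\in\CP^n$.
\end{lemma}

\begin{proof}
Let $S$ have entries $\sin(\pi a_{ij}/2)$. The operator norm is submultiplicative for the entrywise product, so $\|S\|\le\sinh(\pi/4)<1$. Let $\sigma$ be the sign vector of a centered Gaussian vector with covariance $I+S$. Then $\Ex\sigma=0$ and $\Ex\sigma_i\sigma_j=\frac2\pi\arcsin s_{ij}=a_{ij}$ for $i\ne j$. Thus $\Ex\sigma\sigma^T=I+A$ and $\Ex({\bf1}+\sigma)({\bf1}+\sigma)^T=E+I+A$.
\end{proof}

\section{Inner approximations of the completely positive cone and the cut polytope}\label{sec:inner}

Given $Z\in\cZ^n(v,T,\kappa,\theta)$, we want a random vector with covariance close to $(\Ex\zeta^2)I+Z$ whose coordinates stay essentially within the range of $\zeta$. Each coordinate will follow an approximation of the martingale $\int v\,dB$, driven by its own Brownian motion. We are free to correlate these Brownian motions. At each time step we choose their correlation matrix as a function of the current volatilities. We keep its off-diagonal entries small, so that later volatilities are almost independent.

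\subsection{Weakly correlated coordinates}

\begin{definition}
A \emph{$\theta$-chain} of length $s$ is a sequence of random vectors $\xi^1,\dots,\xi^s\in\R^n$, adapted to a filtration $(\mathcal F_r)$, with the following property. Conditionally on $\mathcal F_{r-1}$, the vector $\xi^r$ is centered Gaussian, and its covariance $R^r$ is a correlation matrix whose off-diagonal entries are at most $\theta$ in absolute value.
\end{definition}

Each $\xi_i:=(\xi_i^1,\dots,\xi_i^s)$ is a standard Gaussian vector in $\R^s$. The restriction of a $\theta$-chain to a set of coordinates is again a $\theta$-chain.

Fix $s$, $\kappa$, and a bounded smooth function $f:\R^s\to\R$ with bounded derivatives. Given $(M,H)\in\cA^n(\kappa,\theta)$ and a $\theta$-chain, put $\eta_i=f(\xi_i)$ and $\Delta=\Diag(\eta)$. A univariate polynomial $\phi$ is \emph{centered} if $\Ex\phi(\eta_1)=0$. A \emph{word} of length $p\ge0$ is a product
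\[
w=A_0\,\phi_1(\Delta)\,A_1\cdots\phi_p(\Delta)\,A_p,\qquad A_q\in\{M,\,H-I\},\quad\phi_q\text{ centered}.
\]
In this subsection, $C$ denotes constants and $o(1)$ denotes quantities that tend to zero as $\theta\to0$. Both may depend on $s$, $\kappa$, $f$ and the polynomials involved, but \emph{not} on $n$, the pair or the chain. The next lemma is a form of asymptotic freeness.

\begin{lemma}\label{lem:words}
Let $w$ be a word of length $p$ and let $g_0,g_1$ be polynomials. Put $\bar w=\Ex g_0(\eta_1)\,\Ex g_1(\eta_1)\,A_0$ if $p=0$, and $\bar w=0$ otherwise. Then
\begin{enumerate}[{\rm(i)}]
\item $\Ex|w|_4^4=o(1)\,n$;
\item $\big\|\Ex[g_0(\Delta)\,w\,g_1(\Delta)]-\bar w\big\|_F=o(1)\sqrt n$.
\end{enumerate}
\end{lemma}

\begin{proof}
It suffices to prove (i) together with
\begin{equation}\label{centered}
\big\|\Ex[\phi(\Delta)\,w\,g(\Delta)]\big\|_F=o(1)\sqrt n\qquad\text{for $\phi$ centered and $g$ arbitrary.}
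\end{equation}
Indeed, write $g_0$ as its mean plus a centered polynomial. The centered part is covered by \eqref{centered}. The constant part gives exactly $\bar w$ if $p=0$. If $p\ge1$, it gives a multiple of $A_0$ times an expression of the form \eqref{centered}.

\emph{Independent coordinates.} Suppose first that all $R^r=I$. We use induction on $p$, and write $w_q=A_0\phi_1(\Delta)\cdots A_q$ for the prefix of length $q$. For $p=0$, (i) holds because $|A_0|_4^4\le\theta^2\kappa^2n$.

Assume (i) for lengths at most $p$; we prove \eqref{centered} for length $p$. Let $P=w\,g(\Delta)$, and let $P^{(i)}$ be $P$ with $\eta_i$ replaced by $0$. Since $P^{(i)}$ is independent of $\eta_i$, the $i$th row of $\Ex[\phi(\Delta)P]$ is $\Ex[\phi(\eta_i)\,e_i^T(P-P^{(i)})]$. Telescoping over the diagonal factors gives
\[
P-P^{(i)}=\sum_{q=0}^p w_q\,e_ie_i^T\,U_{q,i},\qquad\|U_{q,i}\|\le C.
\]
So the $i$th row has norm at most $C\sum_q\Ex|(w_q)_{ii}|$, and
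\[
\|\Ex[\phi(\Delta)P]\|_F^2\le C\sum_{q}\Ex\sum_i(w_q)_{ii}^2\le C\sum_q\big(n\,\Ex|w_q|_4^4\big)^{1/2}=o(1)\,n .
\]

Now let $p\ge1$ and assume both statements for smaller lengths; we prove (i). We have $\Ex w=A_0\,\Ex[\phi_1(\Delta)w']$ with $w'$ of length $p-1$. Hence $|\Ex w|_4^4\le C\|\Ex w\|_F^2=o(1)n$. Regard $w_{ij}$ as a function of the independent Gaussian variables $\xi_l^r$. With $U_q=A_{q+1}\phi_{q+2}(\Delta)\cdots A_p$,
\[
\|\nabla w_{ij}\|^2\le C\sum_{q=0}^{p-1}\sum_l(w_q)_{il}^2(U_q)_{lj}^2 .
\]
The rows and columns of $U_q$ have norm at most $C$. By Cauchy--Schwarz,
\[
\sum_j\Big(\sum_l(w_q)_{il}^2(U_q)_{lj}^2\Big)^2\le C\sum_{j,l}(w_q)_{il}^4(U_q)_{lj}^2\le C\sum_l(w_q)_{il}^4 .
\]
The Gaussian Poincar\'e inequality in $L^4$, namely $\Ex(F-\Ex F)^4\le C\,\Ex\|\nabla F\|^4$ \cite{Pisier}, now gives $\Ex|w-\Ex w|_4^4\le C\sum_{q<p}\Ex|w_q|_4^4=o(1)n$. This proves (i).

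\emph{General chains.} Let $\eta'$ have independent coordinates with the same law as $\eta_1$. Let $F$ be a polynomial with $\sum_{l\ne m}|\partial_l\partial_mF|\le\Lambda$ on the cube $[-\|f\|_\infty,\|f\|_\infty]^n$. We claim that
\begin{equation}\label{compare}
|\Ex F(\eta)-\Ex F(\eta')|\le C\theta\Lambda .
\end{equation}
Replace $\xi^s,\xi^{s-1},\dots,\xi^1$, in this order, by fresh standard Gaussian vectors. When $\xi^r$ is replaced, condition on $\mathcal F_{r-1}$ and average over the fresh vectors with larger index. This leaves a smooth function $F_r$ of $\xi^r$ with $\sum_{l\ne m}|\partial_l\partial_mF_r|\le C\Lambda$. By the Gaussian interpolation formula, the replacement changes its expectation by
\[
\frac12\int_0^1\sum_{l\ne m}R^r_{lm}\,\Ex\,\partial_l\partial_mF_r(\xi(t))\,dt,\qquad \xi(t)\sim N\big(0,tR^r+(1-t)I\big),
\]
up to sign. This is at most $C\theta\Lambda$ in absolute value, which proves \eqref{compare}.

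Let $P$ be either $w$ or $\phi(\Delta)wg(\Delta)$, viewed as a function of $\eta$. Then $\partial_lP$ is a sum of boundedly many terms $c_l\,Ue_le_l^TU'$. For $l\ne m$, $\partial_l\partial_mP$ is a sum of boundedly many terms $c_lc_m'\,Ue_le_l^TU'e_me_m^TU''$. Here the scalars are bounded, and $U,U',U''$ have bounded norm and do not depend on $l,m$. By Cauchy--Schwarz, for every matrix $G$,
\begin{equation}\label{hess}
\sum_l|\partial_lP_{ij}|\le C,\qquad
\sum_{l\ne m}|\tr(G^T\partial_l\partial_mP)|\le C\sqrt n\,\|G\|_F .
\end{equation}
So \eqref{compare} applies to $F=\tr(G^TP)$ with $\Lambda=C\sqrt n\|G\|_F$. This transfers \eqref{centered} to general chains. For $F=|w|_4^4$ we have
\[
\partial_l\partial_mF=12\sum_{i,j}w_{ij}^2\,\partial_lw_{ij}\,\partial_mw_{ij}+4\tr(G^T\partial_l\partial_mw),\qquad G=(w_{ij}^3).
\]
Since $\|w\|_F$ and $\|G\|_F$ are at most $C\sqrt n$, \eqref{hess} allows $\Lambda=Cn$. This transfers (i).
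\end{proof}

\subsection{One time step}

Lemma~\ref{lem:words} controls errors only on average over the coordinates, whereas Lemma~\ref{lem:ball} needs the operator norm. The next proposition constructs one time step and closes this gap. It is important that $C_*$ does not depend on $u$.

\begin{proposition}\label{prop:step}
For $\kappa,V\ge1$ and an integer $K\ge1$, there is a constant $C_*=C_*(\kappa,V,K)$ with the following property. Let $s\ge0$, $0<\tau\le1$ and $0<\delta\le1$. Let $u:\R^s\to[\tau,V]$ be smooth with bounded derivatives, with mean $a$ and variance $b^2$ under the standard Gaussian law.

Then there is $\theta>0$ such that the following holds for every $n$, every $(M,H)\in\cA^n(\kappa,\theta)$ and every $\theta$-chain of length $s$. With $D=\Diag(u(\xi_1),\dots,u(\xi_n))$, there is a correlation matrix $R$, a Borel function of $D$, such that
\begin{gather}
|r_{ij}|\le\delta\quad(i\ne j),\qquad\|DRD\|\le C_*,\label{feas}\\
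\big\|\Ex[DRD]-(a^2H+2abM+b^2I)\big\|\le7\kappa V^2/K+\delta .\label{close}
\end{gather}
\end{proposition}

\begin{proof}
The constants $C_0$ and $C_1$ below depend only on $\kappa,V,K$. The constants $C$ may also depend on $u$ and $\tau$.

\emph{Step 1: a construction that works on average.} Use Lemma~\ref{lem:words} with $f=(u-a)/(b+1/K)$. Then $|f|\le KV$, $\Ex\eta_i=0$, $c:=\Ex\eta_i^2\le1$, and $D=aI+(b+1/K)\Delta$. Also
\[
\tilde b:=\Ex[\eta_id_{ii}]=b^2/(b+1/K)\in[b-1/K,\,b].
\]
Conditionally on $\Delta$, define centered Gaussian vectors $h_0,\dots,h_{K-1}$ by
\begin{equation}\label{loop}
h_0=H^{1/2}g_0,\qquad h_{k+1}=M\Delta h_k+(H-cM^2)^{1/2}g_{k+1},
\end{equation}
where the $g_k$ are independent standard Gaussian vectors. Let $\hat R\succeq0$ be the conditional covariance of $K^{-1/2}\sum_kh_k$, and let $I+S_k$ be that of $h_k$. Then $S_0=H-I$ and
\[
S_{k+1}=(H-I)+M(\Delta^2-cI)M+M\Delta S_k\Delta M .
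\]
So each $S_k$ is $H-I$ plus a sum of words of positive length. The conditional covariance of $h_{k+j}$ and $h_k$ is $(M\Delta)^j(I+S_k)$. With $\rho=1-1/K$, it follows that
\[
\hat R=H+\rho\,(M\Delta+\Delta M)+\hat R',
\]
where $\hat R'$ is a fixed linear combination of terms $w$, $w\Delta$ and $\Delta w$ with $w$ a word of positive length. Put $\nu=a^2+b^2\ge\tau^2$ and
\[
Y=D\big(\rho\hat R+(1-\rho)I\big)D,\qquad
X=\rho\,(a^2H+2\rho a\tilde bM+b^2I)+(1-\rho)\nu I .
\]
Since $H\succeq M^2$ and $0\le\rho\tilde b\le b$, we have $(\nu/K)I\preceq X\preceq2\kappa\nu I$. Comparing the coefficients of $H-I$ and $M$ gives
\begin{equation}\label{Xerr}
\|X-(a^2H+2abM+b^2I)\|\le7\kappa V^2/K .
\end{equation}

For $J\subseteq[n]$, let $Y^J$ be the matrix obtained by running this construction on $(M_J,H_J)$ and $D_J$. By Lemma~\ref{lem:words}, there is $\omega=\omega(\theta)\to0$ as $\theta\to0$ such that, for all $J$,
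\begin{equation}\label{avg}
\begin{gathered}
0\preceq Y^J\preceq C_0I,\qquad \Ex Y^J\succeq(\nu/K)I,\\
\Ex|Y^J-D_J^2|_4^4\le\omega|J|,\qquad\|\Ex Y^J-X_J\|_F^2\le\omega|J| .
\end{gathered}
\end{equation}

\emph{Step 2: duality.} Put $C_1=2\kappa KC_0$ and $C_*=C_1+V^2$. The matrices $\Ex[DRD]$, where $R$ ranges over the Borel choices of correlation matrix satisfying \eqref{feas}, form a convex set. By \eqref{Xerr} and the separation theorem, it suffices to prove the following for small $\theta$. For every $G\in\cS^n$ with $\|G\|_*=1$, some such $R$ satisfies
\begin{equation}\label{goal}
\big|\tr\big(G(\Ex[DRD]-X)\big)\big|\le\delta/2 .
\end{equation}
Fix $G$, and let $\mu_i$ be the $i$th diagonal entry of $(G^2)^{1/2}$. Then $\mu$ is a probability measure on $[n]$, and $|g_{ii}|\le\mu_i$. If $P$ is the coordinate projection onto $J$, the Cauchy--Schwarz inequality for the trace gives
\begin{equation}\label{nuc}
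\|PG\|_*\le\mu(J)^{1/2}.
\end{equation}
Relabel the coordinates so that $\mu_1\ge\dots\ge\mu_n$. Then $\mu$ is a convex combination of the uniform measures on the initial segments $[k]$.

\emph{Step 3: making the mean exact.} Fix an integer $Q\ge2$ and a shift $r\in\{0,\dots,Q-1\}$. Cut $[n]$ into intervals immediately after each of the points $Q^{r+jQ}$, $j\ge0$. Let $Y^0$ be the block diagonal matrix formed by the $Y^J$ for these intervals $J$, and let $X^0=\Ex Y^0$. Take Cholesky factorizations $X=LL^T$ and $X^0=L_0L_0^T$, and put
\[
\Gamma=LL_0^{-1},\qquad Y^1=\Gamma Y^0\Gamma^T .
\]
Then $\Ex Y^1=X$. Also $\|\Gamma\|^2\le2\kappa K$, so $0\preceq Y^1\preceq C_1I$.

Fix $k\in[n]$. For all but at most one of the $Q$ shifts, no cut point lies in $[k/Q,k)$. For such a shift, the interval containing $k$ has at most $Q^Qk$ elements, and the earlier intervals have at most $k/Q$ elements in total. The rows and columns in the earlier intervals have bounded norm. So, with $\lambda=1/Q+\omega Q^Q$, \eqref{avg} gives
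\begin{equation}\label{prefix}
\|(X^0-X)_{[k]}\|_F^2\le C\lambda k,\qquad\Ex|(Y^0-D^2)_{[k]}|_4^4\le C\lambda k .
\end{equation}

On the convex set $(\nu/K)I\preceq A\preceq CI$, the Cholesky factor $F$ of $A$ is Lipschitz in the Frobenius norm, with a constant independent of the dimension. To see this, differentiate $A=FF^T$ to get
\[
F^{-1}\dot AF^{-T}=F^{-1}\dot F+(F^{-1}\dot F)^T .
\]
As $F^{-1}\dot F$ is lower triangular, $\|F^{-1}\dot F\|_F\le\|F^{-1}\dot AF^{-T}\|_F$, which gives the claim.

Now $L_{[k]}$ and $(L_0)_{[k]}$ are the Cholesky factors of $X_{[k]}$ and $X^0_{[k]}$. Hence $\|\Gamma_{[k]}-I\|_F^2\le C\lambda k$. Since $\Gamma$ is lower triangular, $Y^1_{[k]}=\Gamma_{[k]}Y^0_{[k]}\Gamma_{[k]}^T$, and so $\|(Y^1-Y^0)_{[k]}\|_F^2\le C\lambda k$. Together with \eqref{prefix}, this yields
\begin{equation}\label{prefix2}
\Ex|(Y^1-D^2)_{[k]}|_4^4\le C\lambda k .
\end{equation}

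\emph{Step 4: making the diagonal exact.} Let $0<\delta_1\le\delta$. Call $i$ \emph{bad} if $|(Y^1-D^2)_{ij}|>\delta_1\tau^2$ for some $j\le i$, and let $\mathcal B$ be the random set of bad indices. Whenever \eqref{prefix2} holds, $\Ex|\mathcal B\cap[k]|\le C\lambda k/\delta_1^4$. Average over the shifts and over the initial segments that make up $\mu$. We find a shift for which
\begin{equation}\label{bad}
\Ex\mu(\mathcal B)\le1/Q+C\lambda/\delta_1^4 .
\end{equation}
Let $P$ be the coordinate projection onto the indices that are not bad, and put
\[
Y^2=D^2+(1+\delta_1)^{-1}\off(PY^1P),\qquad R=D^{-1}Y^2D^{-1}.
\]
If $i$ is not bad, then $Y^1_{ii}\le(1+\delta_1)d_{ii}^2$. So $Y^2$ is $(1+\delta_1)^{-1}PY^1P$ plus a diagonal matrix with entries in $[0,V^2]$. Hence $R$ is a correlation matrix and $\|Y^2\|\le C_*$. The definition of bad indices also gives $|r_{ij}|\le\delta_1$ for $i\ne j$. Thus \eqref{feas} holds.

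The matrix $Y^2-PY^1P-(I-P)D^2$ has norm at most $(1+2C_1)\delta_1$. Moreover, $Y^1-PY^1P=(I-P)Y^1+PY^1(I-P)$. By \eqref{nuc},
\[
|\tr(G(Y^2-Y^1))|\le(1+2C_1)\delta_1+V^2\mu(\mathcal B)+2C_1\mu(\mathcal B)^{1/2}.
\]
Take expectations and use $\Ex Y^1=X$ and \eqref{bad}. Choosing first $\delta_1$ small, then $Q$ large, and then $\theta$ small gives \eqref{goal}. None of these choices depends on $n$, $G$, the pair or the chain.
\end{proof}

\subsection{The inclusion theorem}

\begin{theorem}\label{thm:real}
Let $v$ be a control with $\zeta\in[\ell_-,\ell_+]$ almost surely, where the endpoints may be infinite. For all $T,\kappa\ge1$ and $\eps\in(0,1)$ there is $\theta>0$ with the following property. For every $n$ and every $Z\in\cZ^n(v,T,\kappa,\theta)$, there is a centered random vector $z$ with values in $[\ell_--\eps,\ell_++\eps]^n$ such that
\[
\big\|\Ex zz^T-(\Ex\zeta^2)I-Z\big\|\le\eps .
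\]
\end{theorem}

\begin{proof}
Let $V\ge1$ bound $v$. Choose $K$ with $7\kappa V^2/K\le\eps/4$, and let $C_*$ be given by Proposition~\ref{prop:step}. Then choose $\iota>0$ with
\begin{equation}\label{iota}
8\kappa V\iota+2C_*\iota/\eps\le\eps/2 .
\end{equation}
By the density of simple integrands, there are a multiple $N$ of $T$ and a process $u$ with $\Ex\int_0^1(u_t-v_t)^2dt\le\iota^2$ of the following form. On the $j$th interval $[\frac{j-1}N,\frac jN)$, it is a smooth function $u^j$, with bounded derivatives, of the first $j-1$ normalized increments $\sqrt N(B_{r/N}-B_{(r-1)/N})$. All the $u^j$ take values in $[\tau,V]$ for some $\tau\in(0,1]$. Let $a_j$ and $b_j$ be the mean and standard deviation of $u^j$.

Put $\theta_{N+1}=\eps/4$. For $j=N,\dots,1$, let $\theta_j\le\theta_{j+1}$ be a threshold given by Proposition~\ref{prop:step} for $u^j$ and $\delta=\theta_{j+1}$. Set $\theta=\theta_1$.

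Let $Z$ be given by pairs $(M_k,H_k)$ as in \eqref{Zdef}. Put $k(j)=\lceil jT/N\rceil$ and
\[
X_j=a_j^2H_{k(j)}+2a_jb_jM_{k(j)}+b_j^2I .
\]
On the $j$th interval, $|a_j-a(t)|$ and $|b_j-b(t)|$ are at most $(\Ex(u_t-v_t)^2)^{1/2}$. Since $\Ex\zeta^2=\int_0^1(a^2+b^2)$, we obtain
\begin{equation}\label{disc}
\Big\|\frac1N\sum_jX_j-(\Ex\zeta^2)I-Z\Big\|\le8\kappa V\iota .
\end{equation}

Let $\tilde B$ be a standard Brownian motion in $\R^n$. We construct a process $\mathbf B$ in $\R^n$ one interval at a time. Suppose that its normalized increments $\xi^1,\dots,\xi^{j-1}$ form a $\theta_j$-chain. Let $D^j=\Diag(u^j(\xi_i))$, and let $R^j$ be given by Proposition~\ref{prop:step} for the pair $(M_{k(j)},H_{k(j)})$. On the $j$th interval put $d\mathbf B=(R^j)^{1/2}d\tilde B$. Then $\xi^1,\dots,\xi^j$ is a $\theta_{j+1}$-chain, so the construction continues.

Each coordinate of $\mathbf B$ is a standard Brownian motion. Define $y(0)=0$ and $dy=D^jd\mathbf B$ on the $j$th interval. Then each coordinate of $y$ has the law of the process $\int_0^tu\,dB$. By \eqref{close},
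\begin{equation}\label{ycov}
\Big\|\Ex\,y(1)y(1)^T-\frac1N\sum_jX_j\Big\|=\Big\|\frac1N\sum_j\big(\Ex[D^jR^jD^j]-X_j\big)\Big\|\le\frac\eps2 .
\end{equation}

Let $t_i$ be the first time at which $y_i$ leaves $(\ell_--\eps,\ell_++\eps)$. Put $z_i=y_i(\min(t_i,1))$ and $e=y(1)-z$. Then $z$ is centered and has the required range. The martingale $\int_0^tv\,dB$ stays in $[\ell_-,\ell_+]$, so Doob's inequality gives $\Pr(t_i\le1)\le\iota^2/\eps^2$. For $x\in\R^n$, It\^o's isometry and the bound $\|D^jR^jD^j\|\le C_*$ give
\[
\Ex(x^Te)^2\le C_*\sum_ix_i^2\Pr(t_i\le1)\le C_*\frac{\iota^2}{\eps^2}\|x\|^2 .
\]
In the same way, $\Ex(x^Tz)^2$ and $\Ex(x^Ty(1))^2$ are at most $C_*\|x\|^2$. Hence
\[
\|\Ex zz^T-\Ex\,y(1)y(1)^T\|\le2C_*\iota/\eps .
\]
Combining this with \eqref{iota}, \eqref{disc} and \eqref{ycov} completes the proof.
\end{proof}

We can now state the inclusions. They are exact, and $\theta$ does not depend on $n$.

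\begin{theorem}\label{thm:incl}
Let $v$ be a control, and let $T,\kappa\ge1$ and $\eps\in(0,1)$.
\begin{enumerate}[{\rm(i)}]
\item If $|\zeta|\le1$ almost surely, there is $\theta>0$ such that, for every $n$,
\[
I+(1-\eps)\,\cZ^n(v,T,\kappa,\theta)\subseteq\CUT^n .
\]
\item If $\zeta\ge-m$ almost surely, where $m\ge0$, there is $\theta>0$ such that, for every $n$,
\[
(m^2+\eps)E+(\Ex\zeta^2+\eps)I+\cZ^n(v,T,\kappa,\theta)\subseteq\CP^n .
\]
\end{enumerate}
\end{theorem}

\begin{proof}
Apply Theorem~\ref{thm:real} with an accuracy $\eps_1\le\eps/8$. Given $Z$, let $z$ be the resulting vector and put $F=(\Ex\zeta^2)I+Z-\Ex zz^T$. Then $\|F\|\le\eps_1$ and $\|\off(F)\|\le\eps/4$.

For (i), let $c=(1-\eps)/(1-\eps/2)$. Then $c\le(1+\eps_1)^{-2}$, so $\sqrt c\,z\in[-1,1]^n$. Given $z$, round the coordinates of $\sqrt c\,z$ independently to signs with the same means. This shows that $I+c\off(\Ex zz^T)\in\CUT^n$. Now
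\[
I+(1-\eps)Z=\Big(1-\frac\eps2\Big)\big(I+c\off(\Ex zz^T)\big)+\frac\eps2\Big(I+\frac{2(1-\eps)}\eps\off(F)\Big),
\]
and the last bracket lies in $\CUT^n$ by Lemma~\ref{lem:ball}.

For (ii), also take $\eps_1$ so small that $2m\eps_1+\eps_1^2\le\eps/2$. The vector $(m+\eps_1){\bf1}+z$ is nonnegative, so $(m+\eps_1)^2E+\Ex zz^T\in\CP^n$. The matrix in (ii) is the sum of this one, of $\frac\eps2(E+I+\frac2\eps\off(F))$, of a nonnegative multiple of $E$, and of a nonnegative diagonal matrix. All four are completely positive, the second by Lemma~\ref{lem:ball}.
\end{proof}

\section{Random instances}\label{sec:random}

Throughout this section, $W$ is the Gaussian matrix of the introduction, and limits are taken as $n\to\infty$.

\subsection{The value of the semidefinite approximations}

\begin{lemma}\label{lem:value}
For every control $v$, every $T$ and every $\delta>0$, there is $\kappa$ such that, for every fixed $\theta>0$,
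\[
\Pr\Big(\max_{Z\in\cZ^n(v,T,\kappa,\theta)}\tr(WZ)\ge(\val_T(v)-\delta)\,n\Big)\to1 .
\]
\end{lemma}

\begin{proof}
Let $\mathrm{sc}$ be the semicircle law on $[-2,2]$. We use two standard facts. First, $\|W\|\le3$ with probability tending to one. Second, for each polynomial $p$, the largest entry in absolute value of $p(W)-(\int p\,d\mathrm{sc})I$ tends to zero in probability. The second fact follows from Wigner's theorem, orthogonal invariance and concentration on the sphere.

The orthonormal polynomials of $\mathrm{sc}$ satisfy $q_0=1$, $q_1=x$ and $xq_j=q_{j+1}+q_{j-1}$. For $r\in(0,1)$ and $d\ge1$, put $p=\sqrt{1-r^2}\sum_{j=1}^dr^{j-1}q_j$. Then
\[
\int p\,d\mathrm{sc}=0,\quad\int p^2d\mathrm{sc}=1-r^{2d},\quad\int xp\,d\mathrm{sc}=\sqrt{1-r^2},\quad\int xp^2d\mathrm{sc}=2r(1-r^{2d-2}).
\]
Let $M=\off(p(W))$ and $H=I+\off(M^2)$. In probability, $\|M-p(W)\|\to0$, the off-diagonal entries of $M$ and $H$ tend to zero uniformly, and the diagonal entries of $M^2$ tend uniformly to $1-r^{2d}<1$. So $(M,H)\in\cA^n(\kappa,\theta)$ with probability tending to one, for any $\kappa\ge2+\max_{[-3,3]}p^2$. Moreover, in probability,
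\[
\tfrac1n\tr(WM)\to\sqrt{1-r^2},\qquad\tfrac1n\tr(W(H-I))\to2r(1-r^{2d-2}).
\]
Since $\sup_{0<r<1}(2\alpha_kr+2\gamma_k\sqrt{1-r^2})=2\sqrt{\alpha_k^2+\gamma_k^2}$, it remains to choose $r$ for each $k$ and to take $d$ large.
\end{proof}

With Theorem~\ref{thm:incl} and Example~\ref{ex:sign}, this already gives any constant below $1.5255$ for \eqref{SK}, without any input from spin glass theory. A single pair $(M,H)$ gives any constant below $1.44$. To approach $\sP$ we use the control found by Montanari \cite{Montanari}, and we recall his computation.

\begin{lemma}\label{lem:parisi}
For every $\beta>1$ there is a control with $|\zeta|\le1$ and $\val(v)\ge\sP-3/\beta$.
\end{lemma}

\begin{proof}
Let $F(\beta)=\lim\frac1n\Ex\log\sum_\sigma\exp(\frac\beta2\sigma^TW\sigma)$. Let $\mu$ be the Parisi measure at $\beta$, and write $\mu(t)=\mu([0,t])$. Define $\Phi$ and the diffusion $x_t$ by
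\begin{gather*}
\Phi_t+\tfrac{\beta^2}2\big(\Phi_{xx}+\mu(t)\Phi_x^2\big)=0,\qquad\Phi(1,x)=\log\cosh x,\\
dx_t=\beta^2\mu(t)\Phi_x(t,x_t)\,dt+\beta\,dB_t,\qquad x_0=0 .
\end{gather*}
Put $m_t=\Phi_x(t,x_t)$ and $c_t=\Phi_{xx}(t,x_t)$. We use the following known facts.
\begin{enumerate}[(a)]
\item We have $m_0=0$, $|m_t|\le1$, $0<c_t\le1$, $dm_t=\beta c_t\,dB_t$ and $d\,\Ex c_t=-\beta^2\mu(t)\,\Ex c_t^2\,dt$. Also $\Ex m_t^2=t$ for $t$ in the support of $\mu$. See \cite[Section~2]{Lopatto}.
\item The support of $\mu$ is an interval $[0,q]$ with $0<q<1$ \cite[Theorem~1.1]{Lopatto}.
\item $F$ is differentiable, with $F'(\beta)=\frac\beta2\int(1-t^2)\,\mu(dt)$ \cite{Panchenko}.
\end{enumerate}
Let $v_t=\beta c_t$ for $t\le q$, and $v_t=0$ afterwards. Then $\zeta=m_q\in[-1,1]$, and $\Ex v_t^2=1$ on $[0,q]$ by (a) and (b).

On $[q,1]$ we have $\mu(t)=1$, so $\Phi=\log\cosh x+\frac{\beta^2}2(1-t)$ there. Hence $c_q=1-m_q^2$ and $\Ex c_q=1-q$. By (a), $\Ex c_t=\int_t^1\mu(s)\,ds$ for $t\le q$. Therefore
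\[
\val(v)=2\beta\int_0^q\!\int_t^1\mu(s)\,ds\,dt=2F'(\beta)-\beta(1-q)^2 .
\]
Now $\beta(1-q)=\Ex v_q\le1$, so the last term is at most $1/\beta$. The function $F$ is convex, with $F(0)=\log2$ and $F(\beta)\ge\beta\sP/2$. Thus $2F'(\beta)\ge\sP-2\log2/\beta$, and the lemma follows.
\end{proof}

\begin{theorem}\label{thm:main}
For every $\eps\in(0,1)$ there are a constant $C_\eps$ and nonrandom convex sets $\cP^n\subseteq\CUT^n$, $n\ge1$, with the following properties.
\begin{enumerate}[{\rm(i)}]
\item $\cP^n$ is an affine image of a compact set defined by at most $C_\eps$ linear matrix inequalities of order at most $2n$ and at most $C_\eps n^2$ linear constraints.
\item With probability tending to one,
\[
\max_{X\in\cP^n}\tr(WX)\ge(1-\eps)\max_{\sigma\in\{\pm1\}^n}\sigma^TW\sigma .
\]
For all large $n$, the same inequality holds between the expectations of the two maxima.
\item The cone generated by $\{Y(X):X\in\cP^n\}$ is contained in $\CP^{2n}$ and has a semidefinite description of the same order of size. With probability tending to one, using it in place of $\CP^{2n}$ in \eqref{CPSK} gives at least $1-\eps$ times the optimal value.
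\end{enumerate}
\end{theorem}

\begin{proof}
By Lemma~\ref{lem:parisi}, choose a control $v$ with $|\zeta|\le1$ and an integer $T$ such that $\val_T(v)\ge(1-\eps/4)\sP$. Take $\kappa$ from Lemma~\ref{lem:value} with $\delta=\eps\sP/4$. Then take $\theta$ from Theorem~\ref{thm:incl}(i) with accuracy $\eps/4$, and set
\[
\cP^n=I+(1-\eps/4)\,\cZ^n(v,T,\kappa,\theta)\subseteq\CUT^n .
\]
Statement (i) is clear. The maximum over $\cP^n$ is always at least $\tr W$, which has law $N(0,2)$. With probability tending to one, it is at least $\tr W+(1-3\eps/4)\sP n$. Since the optimum of \eqref{SK} divided by $n$ tends to $\sP$ in probability and in $L^1$, (ii) follows. Statement (iii) follows from \eqref{lift} by homogenizing the description in (i).
\end{proof}

The expected maximum of $\tr(WX)$ over a compact convex set is its mean width, up to a factor that depends only on $n$. So, for large $n$, the set $\cP^n$ has at least a $1-\eps$ fraction of the mean width of $\CUT^n$.

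The construction is not limited to binary problems. Consider $\max\{\tr(WX):X\in\CP^n,\ \tr X=n\}$, whose value is $(\sqrt2+o(1))n$ \cite{MonRich}. Apply Theorem~\ref{thm:incl}(ii) and Lemma~\ref{lem:value} to Example~\ref{ex:plus}, where $m^2+\Ex\zeta^2=\frac12$, and note that $\tr(WE)=o(n)$ in probability. We obtain uniform inner approximations of polynomial size that reach any constant below
\[
2\val(v)=2\int_0^1\Big(\frac14+\frac{\arcsin t}{2\pi}\Big)^{1/2}dt\approx1.16 .
\]
We make no claim of near exactness for this problem, or for \eqref{SK} with an added linear term.

Our results concern asymptotic expressive power. The threshold $\theta$ given by the proof is very small. The proof also uses a separation argument, and we do not claim an efficient procedure for factorizing the matrices in Theorem~\ref{thm:incl}.

\subsection{Second-order cone approximations}

We finally show that large semidefinite blocks are necessary in Theorem~\ref{thm:main}.

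\begin{theorem}\label{thm:socp}
Let $n\ge2$, and let $\mathcal K\subseteq\{X\in\cS^n:X\succeq0,\ \tr X=n\}$ be nonempty and nonrandom. Suppose that $\mathcal K$ is an affine image of an affine slice of a product of $N$ positive semidefinite cones of order at most $\ell$. Then, for an absolute constant $C$,
\[
\Ex\sup_{X\in\mathcal K}\tr(WX)\le C\,\ell\,\sqrt n\,\log^{3/2}(nN).
\]
\end{theorem}

\begin{proof}
We may assume $\ell\le n$, since the left side is $O(n)$. By monotone convergence, it suffices to bound $\Ex\tr(WX(W))$ for a measurable choice $X(W)\in\mathcal K$ that takes finitely many values. Let $(B^k(W))_{k\le N}$ be a point of the slice that maps to $X(W)$.

After passing to a face of the product, we may assume that the slice is strictly feasible. Conic duality, as in \cite{GPT}, then gives for every $g\in\R^n$ matrices $A^k(g)\succeq0$ and a number $c(g)\ge0$ such that
\begin{equation}\label{fact}
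g^TX(W)g=c(g)+\sum_k\tr\big(A^k(g)B^k(W)\big)\qquad\text{for all }W.
\end{equation}
These can be chosen semialgebraic in $g$, and hence measurable.

Let $g$ be a standard Gaussian vector independent of $W$. Restrict each block to the range of $\Ex B^k$. After a congruence, we may assume that $\Ex B^k=I$ and that $\Ex A^k$ is diagonal, with entries $w_{ks}$. We discard the indices with $w_{ks}=0$, which almost surely contribute nothing. Averaging \eqref{fact} over $W$, over $g$, and over both gives
\[
A^k_{ss}(g)\le n\|g\|^2,\qquad w_{ks}B^k_{ss}(W)\le n,\qquad\sum_{k,s}w_{ks}\le n .
\]
Fix $(k,s,t)$ and put $w=\sqrt{w_{ks}w_{kt}}$. By positive semidefiniteness, the entries $A=A^k_{st}$ and $B=B^k_{st}$ satisfy
\[
\|A\|_{L^1}\le w,\qquad\|A\|_{L^2}\le2n^2,\qquad\|B\|_{L^1}\le1,\qquad\|B\|_{L^2}\le n/w .
\]

Let $f$ be a function of Gaussian variables with $\|f\|_{L^1}\le\alpha$ and $\|f\|_{L^2}\le\alpha e^\Lambda$, where $\Lambda\ge1$. H\"older's inequality gives $\|f\|_{L^p}\le e^2\alpha$ for $p=1+1/\Lambda$. By hypercontractivity \cite[Chapter~5]{Janson}, the Hermite component of $f$ of degree $d$ has $L^2$ norm at most $e^2\alpha\Lambda^{d/2}$. With $\Lambda=1+\log(2n^2/w)$, we get
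\[
\|\Ex[A(g)(gg^T-I)]\|_F\le Cw\Lambda,\qquad\|\Ex[B(W)W]\|_F\le C\sqrt{\Lambda/n}.
\]

Multiply \eqref{fact} by $\tr(W(gg^T-I))$ and take expectations. The left side becomes $2\,\Ex\tr(WX(W))$, and the term $c(g)$ disappears because $\Ex W=0$. Hence
\[
\Ex\tr(WX(W))\le\frac C{\sqrt n}\sum_{k,s,t}w\,\big(1+\log(2n^2/w)\big)^{3/2}.
\]
There are at most $N\ell^2$ terms, and their weights $w$ sum to at most $\ell n$. The terms with $w\ge1/(N\ell^2)$ contribute at most $C\ell n\log^{3/2}(nN)$ to the sum. The others contribute at most $C\log^{3/2}(nN)$, since the summand is increasing in $w$ on that range.
\end{proof}

A second-order cone of dimension $d$ can be described with at most $d$ blocks of order two. Take any uniform inner approximation of $\CP^{2n}$ that keeps \eqref{CPSK} feasible and is described by linear inequalities and second-order cones of total dimension $\exp(o(n^{1/3}))$. This includes the cones $\SDD^G_+(U)$ of \cite{GPS} with that many edges. Its feasible set maps into $\CUT^n$, so its expected value is $o(n)$ by Theorem~\ref{thm:socp}. The same holds for polynomially many blocks of order $o(\sqrt n/\log^{3/2}n)$. On the SK problem, a second-order cone scheme of polynomial size must therefore depend on the instance to obtain any fixed fraction of the optimum, while a uniform semidefinite scheme can obtain any fixed fraction below one.

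\end{document}
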